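# Temporal–Difference Control with Arbitrary Basis Functions: The Fixed Point Kalman Filter in Closed Loop

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for temporal–difference learning and the fixed point Kalman filter rest on an operator that contracts in a Euclidean norm weighted by a fixed sampling distribution. A controller that acts on its current approximation has no such distribution. We show that the contraction can be recovered, for controlled states of any dimension, by approximating the gradient of the value function. Under a Lipschitz condition on the optimal feedback, the dynamic programming operator on gradients contracts toward its fixed point along the trajectory of whichever approximation is in use. The condition holds for convex problems with a squared Euclidean cost of movement, whatever the state costs, state constraints and disturbance process.

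With arbitrary bounded basis functions, one trajectory and no exploration, the filter's cumulative loss is then at most a dimension–free multiple of the best squared approximation error, plus a term logarithmic in time. The logarithmic term is optimal up to a universal constant. If the movement cost may switch between two quadratic forms that are not proportional, the algorithm can diverge.

**Key Words:** Convex control, dual heuristic programming, dynamic programming, Kalman filter, reinforcement learning, temporal–difference learning.

## 1 Introduction

We study the following problem of learning while in control:

> Given basis functions and one trajectory of a controlled system, adapt the weights so that acting greedily on them costs little more than acting optimally.

The state may have many components, the law of the disturbances is unknown, and the basis functions need not represent anything exactly.

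### 1.1 Contractions and Sampling Distributions

Let $F$ be an operator with fixed point $J^*$ that contracts by a factor $\rho$ in a weighted Euclidean norm $\|\cdot\|_D$. Let $\Pi$ project onto the span of basis functions $\Phi$. The solution of $\Phi r^*=\Pi F\Phi r^*$ then satisfies [19, 20]

$$\|\Phi r^*-J^*\|_D\le \frac{1}{\sqrt{1-\rho^2}}\,\|\Pi J^*-J^*\|_D. \tag{1}$$

Choi and Van Roy [3] introduced the fixed point Kalman filter, a least–squares variant of temporal–difference learning (TD). They proved that it finds $r^*$ when states are sampled with frequencies $D$. This covers policy evaluation and optimal stopping, where sampling can be kept independent of the decisions. They left open the case in which decisions steer the state.

No result can cover all such problems. The projected equation may have no solution [4], and planning can require exponentially many samples even when the optimal action–value function lies in the span [22]. Known positive results restrict how the sampling policy responds to the weights [15], establish stability without a comparable bound on performance [16], or treat special bases such as state aggregation [21].

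### 1.2 Controlled Systems

Let $x_0,x_1,\ldots$ be a Markov process of disturbances on an arbitrary space, unaffected by decisions. We assume neither stationarity nor mixing, so $x_t$ may record the time and the whole history. All functions and selections are taken to be measurable. We write $|\cdot|$ for the Euclidean norm and a prime for transposition.

The controlled state is $y_t\in\Re^n$, and we let $z_t=(x_t,y_t)$. After seeing $x_t$, the controller selects a vector $u_t$, moves to

$$y_t=f(x_t,y_{t-1})+B(x_t)u_t,$$

and pays $g(x_t,y_{t-1},u_t)+h(x_t,u_t)$. The functions $f$ and $g$ are continuously differentiable in $(y,u)$, and $\|B\|\le1$. The function $h(x,\cdot)$ is closed, proper and convex. It may take the value $+\infty$ to express constraints. The controller knows these functions at the current disturbance, but not the law of future disturbances.

For a discount factor $\alpha\in(0,1]$, the optimal costs before and after a decision satisfy

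$$V^*(x,y)=\min_u\big\{g(x,y,u)+h(x,u)+Q^*(x,f(x,y)+B(x)u)\big\}, \tag{2}$$

$$Q^*(x,y)=\alpha E[V^*(x_{t+1},y)\mid x_t=x]. \tag{3}$$

The *loss* of the decision at time $t$ is

$$\Delta_t=g(x_t,y_{t-1},u_t)+h(x_t,u_t)+Q^*(z_t)-V^*(x_t,y_{t-1})\ge0 .$$

When $Q^*$ is bounded on the visited states, telescoping shows that the expected discounted cost exceeds the optimum by $E\sum_t\alpha^t\Delta_t$. In an undiscounted problem with horizon $T$, the excess is $E\sum_{t\le T}\Delta_t$.

**Example 1 Convex Control with a Quadratic Cost of Movement.** *Let $\alpha<1$, $f=0$ and $B=I$, so that $u$ is the next state. Let*

$$g(x,y,u)=\frac{\beta(x)}{2}\,|u-A(x)y-b(x)|^2,$$

*where $\beta\ge1$, $\|A\|\le1$, and $\beta$ and $b$ are bounded. Let $h(x,\cdot)$ be any nonnegative closed convex function that is infinite outside a fixed ball and whose minimum is bounded in $x$. Let $y_0$ lie in that ball. A fixed positive definite form may replace $|\cdot|^2$ after a change of coordinates.*

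*Quadratic movement costs arise in portfolio choice with predictable returns [9], production smoothing [11] and smoothed online optimization [10]. They also describe networks of buffers joined by two–way flows with quadratic costs. The function $h$ may couple all $n$ components, need not be smooth, and may depend on $x$ in any way.*

### 1.3 Stochastic Samples of Marginal Values

The function we approximate is the vector of marginal values,

$$J^*(z)=\nabla_yQ^*(z)\in\Re^n .$$

Call an action $u$ and a price vector $\lambda\in\Re^n$ *compatible* at $(x,y)$ if

$$0\in\nabla_ug(x,y,u)+B'(x)\lambda+\partial h(x,u). \tag{4}$$

The action $u_t$ is *greedy* for a function $J$, with tolerance $\zeta_t$, if it is compatible at $(x_t,y_{t-1})$ with some $\lambda_t$ satisfying $|\lambda_t-J(z_t)|\le\zeta_t$. The tolerance is zero unless stated otherwise. Each decision supplies a sample of the marginal value of the preceding state:

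$$\eta_t=\alpha\big(\nabla_yg(x_t,y_{t-1},u_t)+f_y'(x_t,y_{t-1})\lambda_t\big), \tag{5}$$

where $f_y$ is the Jacobian of $f$ in $y$.

**Example 2 Greedy Actions and Samples.** *In Example 1, the sample is $\eta_t=\alpha\beta A'(Ay_{t-1}+b-y_t)$. A greedy action exists for every $J$ continuous in $y$, by Brouwer's theorem. If $J=\nabla_y\tilde Q$, any stationary point of the one–step problem with continuation cost $\tilde Q$ is greedy. When this gradient is Lipschitz, the proximal gradient method attains tolerance $\zeta$ in $O(\zeta^{-2})$ iterations [1]. The approximation $\tilde Q$ need not be convex.*

*Learning values in place of gradients can fail here. Take $n=A=\beta=1$, $b=y_0=0$, and $h(u)=(u-1)^2/2$ on $[-2,2]$. Under $\tilde Q(y)=y+\alpha/(2-2\alpha)$, the greedy controller stays at $0$. Every temporal difference of values vanishes, so this suboptimal behavior is never corrected. The temporal difference of marginal values equals $-1$.*

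### 1.4 The Fixed Point Kalman Filter in Closed Loop

Let $\phi_1,\ldots,\phi_K$ be basis functions with values in $\Re^n$, for instance gradients of scalar basis functions. Let $\phi(z)$ be the $K\times n$ matrix with rows $\phi_k'(z)$, so that $(\Phi r)(z)=\phi'(z)r$. The algorithm chooses $u_{t+1}$ greedily for $\Phi r_t$ and then sets

$$r_{t+1}=r_t+aS_t^{-1}\phi(z_t)\big(\eta_{t+1}-(\Phi r_t)(z_t)\big),\qquad S_t=S_{t-1}+\phi(z_t)\phi'(z_t). \tag{6}$$

This is the regularized filter of [3], with vector–valued samples and step sizes $a/t$. We specify $a$ and $S_{-1}$ in Section 2.

### 1.5 Dual Heuristic Programming and Related Methods

Learning marginal values from samples such as (5) is an old idea. It is Werbos's dual heuristic programming [23], and is closely related to parameterized expectations [5] and least–squares learning [14] in economics. Fairbank and Alonso observed that exact gradients along a greedy trajectory yield local optimality without exploration [7]. They also showed that the method can diverge under function approximation [8]. Devraj, Kontoyiannis and Meyn [6] analyze TD on gradients for a fixed policy.

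Two results on learning without exploration are close to ours in spirit. Nascimento and Powell [17] prove convergence for concave storage problems with a scalar state and a table of slopes. Liang et al. [13] bound regret in problems with exogenous disturbances, under a linear structure and an anchor condition. Neither treats arbitrary basis functions.

Our analysis borrows two devices. Telescoping TD errors along a single path goes back to Schapire and Warmuth [18]. The quadratic Lyapunov function and determinant bound for recursive least–squares are those of Lai and Wei [12].

### 1.6 Contributions and Organization of the Paper

We establish the following results.

1. The operator on marginal values contracts toward $J^*$ along the trajectory of any greedy controller. Hence (1) holds with $D$ replaced by the controller's own invariant distribution (Theorem 1).
2. Control reduces to online least–squares regression over any class of functions (Theorem 2).
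3. The filter (6) competes with the best weight vector, up to a logarithmic term (Theorem 3). In Example 1, if some $\Phi r$ is uniformly within $\epsilon$ of $J^*$, the long–run average loss is at most $4\epsilon^2/(1-\alpha^2)$. This holds for every $n$, every $K$ and every disturbance law.
4. The logarithmic term is optimal (Theorem 4), and the common Euclidean structure of the movement costs cannot be dropped (Theorem 5).

To our knowledge, these are the first global performance guarantees for TD control on value gradients with arbitrary basis functions and a multidimensional controlled state. Section 2 contains the positive results, and Section 3 presents two case studies that mark their limits. Two proofs are deferred to appendices.

## 2 A Convergence Theorem

We first establish the contraction property. We then derive a general bound from it and apply that bound to the filter. Throughout, $\mathcal F_t$ denotes the information available after the decision at time $t$, and all decisions are adapted to it.

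### 2.1 Contraction along Greedy Trajectories

Our first assumption permits differentiation of (3).

**Assumption 1** *The functions $Q^*$ and $V^*$ are finite and continuously differentiable in $y$, and $J^*(x,y)=\alpha E[\nabla_yV^*(x_{t+1},y)\mid x_t=x]$.*

The second concerns the one–step problem with the true continuation cost.

**Assumption 2** *For some $m>0$ and all $(x,y)$, the objective in (2) is $m$–strongly convex in $u$.*

For $p\in\Re^n$, the *tilted problem* is obtained by adding $p'(f(x,y)+B(x)u)$ to that objective. Let $U(x,y,p)$ be its optimal value and $Y(x,y,p)$ the resulting next state. The third assumption is the essential one.

**Assumption 3** *For all $x$ and $p$, the map $y\mapsto Y(x,y,p)$ is $\ell$–Lipschitz, and $\rho=\alpha\ell<1$.*

The last assumption concerns the noise at the solution,

$$w_{t+1}=\alpha\nabla_yV^*(x_{t+1},y_t)-J^*(z_t),$$

which has conditional mean zero by Assumption 1.

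**Assumption 4** *For all $t$, $E[w_{t+1}w_{t+1}'\mid\mathcal F_t]\preceq\sigma^2I$.*

None of these assumptions involves the basis functions. Let us verify them for Example 1.

Value iteration converges uniformly and preserves convexity in $y$, because $g$ is jointly convex in $(y,u)$. Hence $Q^*$ is convex, and Assumption 2 holds with $m=1$. The point $Y(x,y,p)$ is the proximal map of a convex function evaluated at $Ay+b$. Proximal maps are nonexpansive, so Assumption 3 holds with $\ell=1$ and $\rho=\alpha$. Finally, $\nabla_yV^*=\beta A'(Ay+b-Y(x,y,0))$ is continuous and locally bounded, uniformly in $x$. This gives Assumptions 1 and 4.

Quadratic costs are not required in general. Suppose $f=0$, $B=I$, Assumptions 1 and 2 hold, and $\nabla_ug$ is $c$–Lipschitz in $y$. Then $Y$ is $(c/m)$–Lipschitz, so $\alpha c<m$ suffices.

The following lemma is the basis of our results. It bounds the error of a sample by the error of the price at the state the controller actually reaches. Errors elsewhere, including at the state an optimal controller would have reached, play no role.

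**Lemma 1** *Let Assumptions 1–3 hold. Let $u_t$ and $\lambda_t$ be compatible at $(x_t,y_{t-1})$, and let $p_t=\lambda_t-J^*(z_t)$. Then*

$$|\eta_t-J^*(z_{t-1})-w_t|\le\rho|p_t|, \tag{7}$$

$$\Delta_t\le\frac{|p_t|^2}{2m},\qquad |y_t-Y(x_t,y_{t-1},0)|\le\frac{|p_t|}{m}. \tag{8}$$

**Proof:** Fix $x=x_t$ and omit it from the notation. The tilted objective is $G(y,p,u)+h(u)$, where

$$G(y,p,u)=g(y,u)+Q^*(f(y)+Bu)+p'(f(y)+Bu)$$

is continuously differentiable. This objective is $m$–strongly convex in $u$, so it has a unique minimizer $u(y,p)$. Comparing directional derivatives shows that its subdifferential is $\nabla_uG+\partial h$.

We use a standard fact. If $s$ is a subgradient of an $m$–strongly convex function at $u$, then $u$ is within $|s|/m$ of the minimizer, and its value is within $|s|^2/(2m)$ of the minimum.

At $u=u(y,p)$, the vector $\nabla_uG(\bar y,\bar p,u)-\nabla_uG(y,p,u)$ is a subgradient for the problem with parameters $(\bar y,\bar p)$. It tends to zero as $(\bar y,\bar p)\to(y,p)$, so $u(y,p)$ is continuous.

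The difference $U(\bar y,\bar p)-U(y,p)$ lies between the values of $G(\bar y,\bar p,\cdot)-G(y,p,\cdot)$ at $u(\bar y,\bar p)$ and at $u(y,p)$. By the mean value theorem, $U$ is therefore differentiable, with

$$\nabla_pU=Y(y,p),\qquad \nabla_yU=\nabla_yg(y,u(y,p))+f_y'(y)\big(J^*(Y(y,p))+p\big). \tag{9}$$

Since $U(y,0)=V^*(y)$, the first identity gives

$$U(y,p)-V^*(y)=\int_0^1p'Y(y,\tau p)\,d\tau . \tag{10}$$

By Assumption 3, the right side is $\ell|p|$–Lipschitz in $y$. Hence

$$|\nabla_yU(y,p)-\nabla_yV^*(y)|\le\ell|p|. \tag{11}$$

Now take $y=y_{t-1}$ and $p=p_t$. Because $J^*(z_t)+p_t=\lambda_t$, condition (4) says that $0\in\nabla_uG+\partial h$ at $u_t$. Thus $u_t$ is the exact solution of the tilted problem, and (5) and (9) give $\eta_t=\alpha\nabla_yU(y,p)$. Since $J^*(z_{t-1})+w_t=\alpha\nabla_yV^*(y)$, inequality (7) follows from (11).

Finally, $-B'p_t$ is a subgradient of the untilted objective at $u_t$. The standard fact and $\|B\|\le1$ give (8). **qed**

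Given a function $J$ and a stationary rule that selects actions greedy for it, define $(FJ)(z)=E[\eta_{t+1}\mid z_t=z]$. For a distribution $\pi$, let $\|J\|_\pi^2=\int|J|^2d\pi$, and let $\Pi_\pi$ be the corresponding projection onto the span of the basis functions.

**Theorem 1** *Let Assumptions 1–3 hold. Let $\pi$ be an invariant distribution of $z_t$ under a greedy rule for $J$, and let $J$, $J^*$ and the basis functions be square integrable. Then*

$$\|FJ-J^*\|_\pi\le\rho\|J-J^*\|_\pi .$$

*If in addition $J=\Pi_\pi FJ$, then*

$$2m\,E_\pi[\Delta_t]\le\|J-J^*\|_\pi^2\le\frac{\|\Pi_\pi J^*-J^*\|_\pi^2}{1-\rho^2}.$$

**Proof:** By (7) and Jensen's inequality,

$$|(FJ-J^*)(z)|^2\le\rho^2E\big[|(J-J^*)(z_{t+1})|^2\mid z_t=z\big].$$

Integrating and using invariance gives the first claim. If $J=\Pi_\pi FJ$, the Pythagorean argument of [20] yields

$$\|J-J^*\|_\pi^2=\|\Pi_\pi(FJ-J^*)\|_\pi^2+\|\Pi_\pi J^*-J^*\|_\pi^2\le\rho^2\|J-J^*\|_\pi^2+\|\Pi_\pi J^*-J^*\|_\pi^2 .$$

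The bound on the loss follows from (8). **qed**

### 2.2 A General Convergence Theorem

Because Lemma 1 holds on every path, we can dispense with invariant distributions and let the approximation change at every step. From now on, set

$$a=\frac{8}{1-\rho^2}.$$

Consider any controller that uses compatible pairs $(u_t,\lambda_t)$, together with $\mathcal F_t$–measurable predictions $\bar\lambda_t$ of $J^*(z_t)$. Assign to $z_t$ the label

$$o_t=\bar\lambda_t+a(\eta_{t+1}-\bar\lambda_t).$$

The least–squares regret of the predictions relative to a fixed function $J$ is

$$R_T=\sum_{t=0}^{T-1}\big(|\bar\lambda_t-o_t|^2-|J(z_t)-o_t|^2\big).$$

We also define

$$\xi_t=(J-J^*)(z_t),\qquad v_t=\bar\lambda_t-J(z_t),\qquad d_t=\bar\lambda_t-\eta_{t+1}+w_{t+1},$$

$$M_T=\sum_{t=0}^{T-1}\big(2a\,w_{t+1}'v_t-|v_t|^2\big).$$

**Lemma 2** *Under Assumptions 1–4, for every $T\ge1$,*

$$3\sum_{t=1}^T|p_t|^2+4\sum_{t=0}^{T-1}|d_t|^2\le R_T+M_T+3a\sum_{t=0}^T|\xi_t|^2+a^2\sum_{t=1}^T|\lambda_t-\bar\lambda_t|^2+2a|v_T|^2 .$$

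*Moreover, $E[M_T]\le0$, and $\sup_TM_T<\infty$ with probability one.*

The proof is in Appendix A. Taking $\bar\lambda_t=\lambda_t$, with $\lambda_0$ arbitrary, and applying (8) gives the general theorem.

**Theorem 2** *Let Assumptions 1–4 hold, and let $\bar\lambda_t=\lambda_t$. For every function $J$ for which $R_T$ is integrable,*

$$E\sum_{t=1}^T\Delta_t\le\frac1{2m}\,E\left[a\sum_{t=0}^T|(J-J^*)(z_t)|^2+\frac{R_T}{3}+a|\lambda_T-J(z_T)|^2\right].$$

Any online regression method that controls $R_T$ therefore yields a controller, provided greedy actions can be found for its predictors. The label $o_t$ arrives only after the next decision, so one runs two copies of the method, on even and odd times.

For example, suppose that the samples and $N$ candidate functions are bounded by $C$. Exponentially weighted averaging gives $R_T=O(a^2C^2\log N)$ against every candidate [2, Chapter 3]. The candidates need no linear structure and no closure under dynamic programming.

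### 2.3 Convergence of the Fixed Point Kalman Filter

The filter requires one more assumption. It can be met whenever the basis functions are bounded on the reachable states.

**Assumption 5** *The matrix $S_{-1}$ is positive definite, and $2a^2\phi(z)\phi'(z)\preceq S_{-1}$ for every reachable $z$.*

We can now state the main result.

**Theorem 3** *Let Assumptions 1–5 hold. Let $r_t$ be generated by (6) from any $r_0$, with deterministic tolerances $\zeta_t$. Then, for every $r\in\Re^K$ and every $T$,*

$$E\sum_{t=1}^T\Delta_t\le\frac{4}{m(1-\rho^2)}\,E\sum_{t=0}^T|(\Phi r-J^*)(z_t)|^2+\frac{c_T}{6m}, \tag{12}$$

*where*

$$c_T=4a^2\sigma^2K\log(1+T)+(r_0-r)'S_{-1}(r_0-r)+2a^2\sum_{t=1}^T\zeta_t^2 .$$

*Suppose also that $\sum_t\zeta_t^2<\infty$. Then, with probability one, (12) holds without expectations and with $c_T$ replaced by $O(\log^2T)$. If moreover $J^*=\Phi r$, then $r_T\to r$ almost surely on the event that the least eigenvalue of $S_T$, divided by $\log^2T$, tends to infinity.*

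**Proof:** We apply Lemma 2 with $J=\Phi r$ and $\bar\lambda_t=(\Phi r_t)(z_t)$. Write $\phi_t=\phi(z_t)$, so that $v_t=\phi_t'(r_t-r)$, and let $\delta_t=\eta_{t+1}-\bar\lambda_t=w_{t+1}-d_t$. Define

$$L_t=(r_t-r)'S_{t-1}(r_t-r),\qquad \Lambda_t=\phi_t'S_t^{-1}\phi_t,$$

$$q_t=(r_{t+1}-r_t)'S_t(r_{t+1}-r_t)=a^2\delta_t'\Lambda_t\delta_t .$$

Expanding (6) gives

$$L_{t+1}=L_t+|v_t|^2+2a\,v_t'\delta_t+q_t .$$

The $t$th term of $R_T$ is $|a\delta_t|^2-|v_t+a\delta_t|^2=-|v_t|^2-2a\,v_t'\delta_t$. Hence

$$R_T=L_0-L_T+\sum_{t=0}^{T-1}q_t .$$

By Assumption 5, $2a^2|\phi'(z)\theta|^2\le\theta'S_t\theta$ for all reachable $z$, all $\theta$ and all $t$. It follows also that $2a^2\Lambda_t\preceq I$. Since $\lambda_t$ is within $\zeta_t$ of $\phi_t'r_{t-1}$, we obtain

$$a^2|\lambda_t-\bar\lambda_t|^2\le2a^2\zeta_t^2+q_{t-1},\qquad 2a|v_T|^2\le\frac{L_T}{a},\qquad q_t\le|d_t|^2+2a^2w_{t+1}'\Lambda_tw_{t+1}.$$

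Substitute these bounds into Lemma 2. The terms $|d_t|^2$ appear with coefficient $4$ on the left and $2$ on the right, so they can be dropped. With $W_T=\sum_{t<T}w_{t+1}'\Lambda_tw_{t+1}$, we are left with

$$3\sum_{t=1}^T|p_t|^2+\frac{L_T}{2}\le3a\sum_{t=0}^T|\xi_t|^2+L_0+4a^2W_T+2a^2\sum_{t=1}^T\zeta_t^2+M_T . \tag{13}$$

Concavity of $\log\det$ gives $\operatorname{tr}\Lambda_t\le\log\det S_t-\log\det S_{t-1}$. Also, $S_{T-1}\preceq(1+T)S_{-1}$. As $\Lambda_t$ is $\mathcal F_t$–measurable, Assumption 4 yields

$$E[W_T]\le\sigma^2E\sum_{t<T}\operatorname{tr}\Lambda_t\le\sigma^2K\log(1+T).$$

Taking expectations in (13) and using (8) proves (12).

For the almost sure claims, let $T_k=\lceil\exp(2^k)\rceil$. Markov's inequality gives $\Pr\{W_{T_{k+1}}>4^k\}=O(2^{-k})$. By the Borel–Cantelli lemma and monotonicity, $W_T=O(\log^2T)$ with probability one. Since $M_T$ is bounded above, (13) gives the pathwise bound on the loss. When $\xi_t=0$ for all $t$, it also gives $L_T=O(\log^2T)$, which implies the last claim. **qed**

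The proof is unchanged if a known function is added to every $\Phi r$.

The algorithm also need not know the right norm. Suppose each component of $J^*$ is fitted with the same scalar basis functions and the same initial matrix. Then (6) consists of $n$ scalar filters with a common gain, and it commutes with linear changes of the coordinates of $y$. In that case it suffices that Assumption 3 hold in some Euclidean norm, with the constants measured in that norm.

The approximation error in (12) is measured on the states that the algorithm visits. Under a further condition, it need only be small on the states that an optimal controller visits. Let $z_t^*=(x_t,y_t^*)$ be the optimal trajectory from $z_0$ under the same disturbances.

**Corollary 1** *In the setting of Theorem 3, suppose that $\ell<1$ and that $\Phi r-J^*$ is Lipschitz in $y$ with constant at most $m(1-\ell)/(2\sqrt a)$. Then*

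$$E\sum_{t=1}^T\Delta_t\le\frac{16}{m(1-\rho^2)}\,E\sum_{t=0}^T|(\Phi r-J^*)(z_t^*)|^2+\frac{c_T}{3m}.$$

**Proof:** By (8) and Assumption 3,

$$|y_t-y_t^*|\le\ell|y_{t-1}-y_{t-1}^*|+|p_t|/m .$$

Hence $\sum_t|y_t-y_t^*|^2\le m^{-2}(1-\ell)^{-2}\sum_t|p_t|^2$. The Lipschitz condition then gives

$$3a\sum_t|\xi_t|^2\le6a\sum_t|(\Phi r-J^*)(z_t^*)|^2+\frac32\sum_t|p_t|^2 .$$

Insert this into (13), take expectations, and use (8). **qed**

Theorem 3 also applies without any probabilistic model. Consider the costs of Example 1 with $\beta=1$, a finite horizon, $\alpha=1$, and $\mu$–strongly convex $h$. Then $m=1+\mu$ and $\rho=1/(1+\mu)$. Any individual sequence of disturbances may be regarded as a deterministic process, for which $\sigma=0$ and $J^*$ is the clairvoyant marginal value. With exact greedy actions, the total cost thus exceeds that of the best plan chosen in hindsight by at most

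$$\min_r\left\{\frac4\mu\sum_{t=0}^T|(\Phi r-J^*)(z_t)|^2+\frac16(r_0-r)'S_{-1}(r_0-r)\right\}.$$

## 3 Two Case Studies

The first case study shows that no algorithm improves on the logarithmic term of Theorem 3 by more than a constant factor. The second shows what can happen without Assumption 3.

### 3.1 A Problem with Linear Costs

Let $\alpha<1$, $n=K$, $f=0$, $B=I$, $h=0$, and

$$g(x,y,u)=\tfrac12|u-y|^2+x'u .$$

Let the $x_t$ be independent with law $N(\theta,s^2I)$, where $s=\sigma/\alpha>0$ and $\theta$ is unknown. Substitution in (2) and (3) shows that $Q^*$ is affine in $y$, with

$$J^*=\frac{\alpha\theta}{1-\alpha},\qquad w_t=\alpha(x_t-\theta).$$

Assumptions 1–4 hold with $m=1$ and $\rho=\alpha$. The $K$ constant basis functions represent $J^*$ exactly.

**Theorem 4** *If $\theta$ is drawn from $N(0,s^2I)$, every controller satisfies*

$$E\sum_{t=1}^T\Delta_t\ge\frac{\sigma^2K}{2(1-\alpha)^2}\log\left(1+\frac T3\right).$$

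**Proof:** The optimal action is $y_{t-1}-x_t-J^*$, so

$$\Delta_t=\tfrac12\big|(y_{t-1}-x_t-u_t)-J^*\big|^2 .$$

The vector in parentheses is an estimator of $J^*$ based on $x_0,\ldots,x_t$ and independent randomization. The posterior covariance of $\theta$ given these observations is $s^2I/(t+2)$. Therefore

$$E[\Delta_t]\ge\frac{\sigma^2K}{2(1-\alpha)^2(t+2)}.$$

Summing over $t$ completes the proof. **qed**

Since $a\le8/(1-\alpha)$, the coefficient of $\log T$ in (12) exceeds this one by at most a universal factor.

### 3.2 A Problem with Two Movement Costs

Example 1 allows the movement cost to vary with the disturbance through a scalar factor. Suppose instead that

$$g(x,y,u)=\tfrac12(u-A(x)y)'C_{i(x)}(u-A(x)y),\qquad i(x)\in\{1,2\},\quad A(x)\in\{0,I\}, \tag{14}$$

with $f=0$ and $B=I$. If the positive definite matrices $C_1$ and $C_2$ are proportional, Assumption 3 holds after a change of coordinates for every $\alpha<1$.

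For every other pair, the guarantee fails. It fails even when $J^*$ is exactly representable, there is no noise, and the temporal differences are reweighted to suit the current cost.

**Theorem 5** *Let $C_1,C_2$ be positive definite and not proportional, and let $D_1,D_2$ be any positive definite matrices. There exist $\alpha<1$, a convex problem of the form (14) with deterministic periodic disturbances, and one basis function $\varphi(x)\in\Re^n$ with the following property. Let $u_{t+1}$ be greedy for $J^*+\varphi r_t$, and let*

$$r_{t+1}=r_t+\gamma_t\,\varphi'(x_t)D_{i(x_t)}\big(\eta_{t+1}-J^*(z_t)-\varphi(x_t)r_t\big).$$

*Then $|r_t|\to\infty$ for every $r_0\ne0$ and every nonincreasing sequence $\gamma_t\in(0,1)$ with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.*

The proof is in Appendix B. The step sizes covered include those of TD and of the filter (6).

## 4 Conclusion

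A greedy action for an inaccurate approximation is an optimal action for the true problem with a linear term added. By (10), the effect of that term on marginal values is governed by the sensitivity of the optimal feedback to the state. When this sensitivity is small enough in a Euclidean norm, learning in closed loop has essentially the guarantee known for a fixed policy. The guarantee holds in any dimension and needs no exploration.

The results do not cover general Markov decision processes, nor the discrete queueing experiment of [3]. The algorithm needs derivatives of the costs and dynamics along its trajectory. When $J^*$ lies outside the span, we bound the loss but do not show that the weights converge. That bound is informative only if the approximation error stays moderate on the visited states, or if Corollary 1 applies.

## A Proof of Lemma 2

Since $\eta_{t+1}-\bar\lambda_t=w_{t+1}-d_t$, the $t$th term of $R_T$ equals $-|v_t|^2+2a\,v_t'(d_t-w_{t+1})$. Therefore

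$$R_T+M_T=\sum_{t=0}^{T-1}\big(2a\,d_t'v_t-2|v_t|^2\big).$$

Let $e_t=\bar\lambda_t-J^*(z_t)=v_t+\xi_t$. Then $e_t-d_t=\eta_{t+1}-J^*(z_t)-w_{t+1}$, so (7) gives

$$2d_t'e_t=|e_t|^2+|d_t|^2-|e_t-d_t|^2\ge|e_t|^2+|d_t|^2-\rho^2|p_{t+1}|^2 .$$

We also have $2d_t'\xi_t\le\frac12|d_t|^2+2|\xi_t|^2$ and $|v_t|^2\le2|e_t|^2+2|\xi_t|^2$. Combining these inequalities,

$$2a\,d_t'v_t-2|v_t|^2\ge(a-4)|e_t|^2-a\rho^2|p_{t+1}|^2+\frac a2|d_t|^2-(2a+4)|\xi_t|^2 .$$

Since $a\ge8$, we have $a/2\ge4$ and $2a+4\le3a$. At the final time, $(a-4)|e_T|^2\le2a|v_T|^2+3a|\xi_T|^2$. Summing, and discarding the nonnegative term in $e_0$, gives

$$R_T+M_T+3a\sum_{t=0}^T|\xi_t|^2+2a|v_T|^2\ge\sum_{t=1}^T\big((a-4)|e_t|^2-a\rho^2|p_t|^2\big)+4\sum_{t=0}^{T-1}|d_t|^2 .$$

Now $p_t=e_t+(\lambda_t-\bar\lambda_t)$. Young's inequality with parameter $1/(a-5)$ yields

$$(a-5)|p_t|^2\le(a-4)|e_t|^2+a^2|\lambda_t-\bar\lambda_t|^2 .$$

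Because $a-5-a\rho^2=3$, the stated inequality follows.

It remains to treat $M_T$. Each of its terms is at most $a^2|w_{t+1}|^2$, which is integrable, and has conditional mean $-|v_t|^2$. Hence $E[M_T]\le0$.

The local martingale $\sum_{t<T}w_{t+1}'v_t$ has predictable quadratic variation at most $\sigma^2\sum_{t<T}|v_t|^2$. By the martingale convergence theorem and strong law, it converges on the event $\{\sum_t|v_t|^2<\infty\}$ and is $o(\sum_{t<T}|v_t|^2)$ on the complement. In both cases $M_T$ is bounded above. **qed**

## B Proof of Theorem 5

We first construct a problem whose optimal feedback greatly amplifies some initial state. We then choose a basis function that follows this amplification.

### B.1 An Amplifying Feedback

Let $|y|_i=(y'C_iy)^{1/2}$. A vector can be carried onto any line through the origin by successive $C_i$–orthogonal projections onto lines, with arbitrarily small relative loss of $|\cdot|_i$. Indeed, dividing an angle $\vartheta$ into $k$ equal parts multiplies the norm by $\cos^k(\vartheta/k)$, which tends to $1$.

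Since the matrices are not proportional, the ratio $|y|_2/|y|_1$ takes different values $c_-<c_+$ on two lines. Carry a vector from the first line to the second by $C_1$–projections, and back by $C_2$–projections. Its norm is multiplied by a factor that can be made arbitrarily close to $c_+/c_->1$. Repeating this cycle gives a product $P_k\cdots P_1$ of such projections with arbitrarily large norm.

Fix such a product. One period of the disturbances consists of steps $0,1,\ldots,N$, defined as follows.

1. Step $0$ has $A=0$, $h=0$ and cost matrix $C_1$. It decouples successive periods.
2. The remaining steps have $A=I$ and form $k$ phases. Phase $j$ lasts $H^j$ steps, for a large integer $H$, and uses the matrix that defines $P_j$.
3. The function $h$ is zero except at the last step of phase $j$, where it constrains the state to the range of $P_j$.

First let $\alpha=1$ and consider a single period. Optimal motion within a phase is uniform. Moving from $y$ to $\bar y$ during phase $j$ therefore costs $H^{-j}/2$ times the squared distance in the norm of that phase.

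The optimal cost of the later phases is a nonnegative quadratic form in $\bar y$. It is $O(H^{-j-1})|\bar y|^2$, because the controller can move to the origin during the next phase and remain there. Consequently, the optimal map over phase $j$ tends to $P_j$ as $H\to\infty$.

Write $y\mapsto\Gamma_sy$ for the optimal feedback at step $s$, so that $\Gamma_0=0$. We have shown that $\Gamma_N\cdots\Gamma_1\to P_k\cdots P_1$. For fixed $H$, the matrices $\Gamma_s$ depend continuously on $\alpha$. By choosing first the projections, then $H$, and then $\alpha<1$, we can thus make $\|\alpha^N\Gamma_N\cdots\Gamma_1\|$ as large as we wish.

### B.2 The Basis Function

Given a vector $\varepsilon_N$, define

$$\varepsilon_{s-1}=\alpha\Gamma_s'\varepsilon_s,\qquad \nu_s=(\varepsilon_s'D_{i(s)}\varepsilon_s)^{1/2}.$$

By Section B.1, we can arrange that $\varepsilon_N\neq0$ and $\log(\nu_0/\nu_N)\ge2$. All the $\varepsilon_s$ are then nonzero. Set $\varphi(s)=\varepsilon_s/\nu_s$.

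Each tilted problem is a strictly convex quadratic program on a subspace. Its solution has the form $Y(s,y,p)=\Gamma_sy+E_sp$ for some matrix $E_s$. Identities (9) and (10) did not use Assumption 3, and here they give

$$\nabla_yU(s,y,p)-\nabla_yV^*(s,y)=\Gamma_s'p .$$

There is no noise, and the tilt at time $t+1$ is $\varphi(x_{t+1})r_t$. As in the proof of Lemma 1, it follows that

$$\eta_{t+1}-J^*(z_t)=\alpha\Gamma_{x_{t+1}}'\varphi(x_{t+1})\,r_t .$$

The iteration therefore reduces to $r_{t+1}=(1+\gamma_t\kappa(x_t))r_t$, where

$$\kappa(s)=\frac{\nu_s}{\nu_{s+1}}-1\quad\text{for }s<N,\qquad \kappa(N)=-1 .$$

Using $c-1\ge\log c$,

$$\sum_{s=0}^N\kappa(s)\ge\log\frac{\nu_0}{\nu_N}-1\ge1 .$$

Thus the periodic sequence $\kappa(x_t)$ has a positive mean $\bar\kappa$. Since $\gamma_t$ is nonincreasing, summation by parts gives

$$\sum_{t<T}\gamma_t\kappa(x_t)=\bar\kappa\sum_{t<T}\gamma_t+O(1).$$

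Every factor $1+\gamma_t\kappa(x_t)$ is positive, and $\sum_t\gamma_t^2<\infty$. Hence $\log|r_T|=\bar\kappa\sum_{t<T}\gamma_t+O(1)$, which tends to infinity. **qed**
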